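# The Worst-Case Sup-norm Cost of Requiring a k-Monotone Estimator Is 5/4 for k = 3 and Tends to 2

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimax lower bounds for $k$-monotone regression are stated for estimators that are themselves $k$-monotone, but are proved without using this restriction. This paper determines how much the restriction can add in the sup-norm. Over subfamilies of the $k$-monotone Hölder class, the supremum of the ratio of constrained to unconstrained minimax risk is $1$ for $k\le2$ and exactly $5/4$ for $k=3$. For $k\ge4$ it lies between $\max\{1.27,\,2-C/k^2\}$ and $2$. The lower bounds come from subfamilies whose risk has the same order as that of the whole class. On the whole class, the same values and bounds hold for the unavoidable amplification of bounded systematic errors. As an application, the infimum of the constants in Marshall's inequality for convex densities, taken over all estimators with a convex density, is $5/4$.

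## I. INTRODUCTION

The $k$-monotone functions are those whose divided differences of order $k$ are nonnegative. They include the monotone ($k=1$) and the convex ($k=2$) functions. Lebair and Shen [11] proved that, on a $k$-monotone Hölder class of order $r\in(k-1,k]$, no $k$-monotone estimator converges in the sup-norm faster than $(\log n/n)^{r/(2r+1)}$. Their estimator in [10] attains this rate. The lower bound, however, holds equally for estimators of arbitrary shape. It therefore leaves open what is lost by insisting on a $k$-monotone estimate.

For $k\le2$ nothing is lost, because passing to the greatest monotone or convex minorant never increases the error. This is Marshall's lemma [13], and it has grown into a theory of shape-enforcing operators [4], [5]. For $k\ge3$, passing to a nearest $k$-monotone function at most doubles the error. The closest earlier result that we know concerns a convex density on $[0,\infty)$, whose distribution function is 3-monotone. There Dümbgen, Rufibach and Wellner [6] proved Marshall's inequality with the factor $2$ for the least squares estimator.

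We show that the best possible factor is $5/4$ for $k=3$, that it exceeds $1.27$ for every $k\ge4$, and that it tends to $2$ as $k\to\infty$. The lower bounds are realized by hypotheses in the regression model of [11], at the rate of [11]. Under bounded systematic errors they hold on the whole Hölder class. Two questions are not settled here: the exact factor for a fixed $k\ge4$, and whether the two minimax risks differ asymptotically on the whole class when there is no systematic error.

Section II formulates the problem and states the main results. The hypotheses are built in Section III, and the main results are proved in Section IV. Section V treats misspecified models and Marshall's inequality.

*Notation:* We write $\|\cdot\|$ for the sup-norm on the interval under discussion, $x_+:=\max(x,0)$, and $[a:b]$ for the integers from $a$ to $b$. The $k$th divided difference of $f$ is $[t_0,\dots,t_k]f$.

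## II. PROBLEM FORMULATION

For an interval $I$, let $\mathcal S_k(I)$ be the cone of bounded functions on $I$ whose $k$th divided differences are all nonnegative, and put $\mathcal S_k:=\mathcal S_k([0,1])$. We use the following standard facts [9], [12].

- Bounded pointwise limits of $k$-monotone functions are $k$-monotone. Hence the sets $\{F\in\mathcal S_k:\|F\|\le R\}$ are compact under pointwise convergence.
- For $k\ge2$, a $k$-monotone function has a convex $(k-2)$th derivative in the interior of $I$.
- The Bernstein operators $\mathfrak B_N$ have norm one and preserve $\mathcal S_k$. For $f\in\mathcal S_k$, $\mathfrak B_Nf\to f$ uniformly if $f$ is continuous, and pointwise if $k\ge2$.

Fix $r\in(k-1,k]$ and $L,\sigma>0$, and put $\gamma:=r-k+1$. Let $\mathcal S_{k,H}(r,L)$ consist of the $f\in\mathcal S_k$ with $|f^{(k-1)}(x)-f^{(k-1)}(x')|\le L|x-x'|^\gamma$ on $[0,1]$. We observe
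$$y_i=f(x_i)+b_i+\sigma\epsilon_i,\qquad x_i=i/n,\quad i\in[0:n],\tag{1}$$
where the $\epsilon_i$ are iid standard normal and the $b_i$ are unknown deterministic errors. The model of [11] is the case $b=0$. Set
$$K_n:=\big\lceil (n/\log n)^{1/(2r+1)}\big\rceil,\qquad \psi_n:=K_n^{-r}.$$

An estimator is a Borel map from the data to a separable subspace of the bounded functions on $[0,1]$. It is *constrained* if its values lie in $\mathcal S_k$. For $b=0$ and a family $\mathcal F$, let
$$R_n(\mathcal F):=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|,$$
and let $R_n^{c}(\mathcal F)$ be the same infimum over constrained estimators.

Two geometric constants govern the comparison. Let $c_k$ be the least $c$ such that, for every bounded $g$, some $F\in\mathcal S_k$ satisfies
$$\|F-f\|\le c\,\|g-f\|\qquad\text{for all } f\in\mathcal S_k.\tag{2}$$
The least value exists by compactness. Let $J_k$ be the supremum of $2\operatorname{rad}(\mathcal A)/\operatorname{diam}(\mathcal A)$ over finite sets $\mathcal A$ of at least two continuous functions in $\mathcal S_k$, where
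$$\operatorname{rad}(\mathcal A):=\inf_{F\in\mathcal S_k}\max_{f\in\mathcal A}\|F-f\|.$$
These are the analogues for a cone of the expansion constant and the Jung constant of a normed space [7]. The *midrange* of $\mathcal A$, the average of its pointwise maximum and minimum, is within $\operatorname{diam}(\mathcal A)/2$ of every member. Taking it as $g$ in (2) gives $1\le J_k\le c_k$.

**Theorem II.1.** *We have $J_k=c_k=1$ for $k=1,2$, and $J_3=c_3=5/4$. There is an absolute constant $C$ such that, for all $k\ge4$,*
$$\max\{1.27,\ 2-C/k^2\}\le J_k\le c_k\le2 .$$

**Theorem II.2.** *Consider (1) with $b=0$.*

*(i) For every $n$ and every $\mathcal F\subset\mathcal S_{k,H}(r,L)$, $\;R_n(\mathcal F)\le R_n^c(\mathcal F)\le c_kR_n(\mathcal F)$.*

*(ii) For every $c\in(0,J_k)$ there are $\tau>0$ and finite families $\mathcal F_n\subset\mathcal S_{k,H}(r,L)$ such that*
$$R_n(\mathcal F_n)\le\tau\psi_n,\qquad R_n^c(\mathcal F_n)\ge(c-o(1))\,\tau\psi_n .$$

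**Theorem II.3.** *Call $C\ge0$ attainable if there are estimators $\hat f_n$ and a constant $C'$ such that, in (1),*
$$\mathbb E\|\hat f_n-f\|\le C\max_i|b_i|+C'\psi_n\tag{3}$$
*for all large $n$, all $f\in\mathcal S_{k,H}(r,L)$ and all $b$. The infimum of the attainable $C$ is $1$ for arbitrary estimators and $c_k$ for constrained estimators. Both values are unchanged if $C'\psi_n$ may be replaced by any sequence tending to zero.*

The usual hypotheses only need to be far from each other. Ours must be close to each other, while no $k$-monotone function is close to all of them. For $c<J_k$ we will find a constant $A$ and functions $u_1,\dots,u_m$ on $\mathbb R$ with the following properties:

- **(C1)** each $u_i^{(k-1)}$ is Lipschitz, and $0\le u_i^{(k)}\le A\,\mathbf 1_{[0,1]}$ a.e.;
- **(C2)** the $u_i$ coincide outside $(0,1)$, and $|u_i-u_j|\le2$ everywhere;
- **(C3)** for every $F\in\mathcal S_k$ there is an $i$ with $\sup_{[0,1]}|F-u_i|>c$.

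## III. CONSTRUCTION OF HYPOTHESIS FUNCTIONS

We first bound $J_k$ from below by means of splines with double knots. We then turn these bounds into the functions $u_i$ and the families $\mathcal F_n$.

### A. Construction of Auxiliary Functions

Let $k\ge3$. Denote by $\mathcal X_k$ the space of $C^{k-3}$ functions on $\mathbb R$ that are polynomials of degree less than $k$ on each interval $[2i,2i+2]$, $i\in\mathbb Z$. Define the nodes $\xi_j:=j+k/2$, $j\in\mathbb Z$.

**Lemma III.1.** *Suppose that bounded functions $e_j\in\mathcal X_k$ satisfy*
$$(-1)^je_j(\xi_j)\ge h>0,\qquad \|e_i-e_j\|\le D\qquad(i,j\in\mathbb Z).$$
*Then $J_k\ge2h/D$.*

*Proof.* We start from the Euler spline [14]. Let $E_1$ be a square wave with values $\pm\frac12$ and jumps at the $\xi_j$. Let $E_{p+1}$ be the antiderivative of $E_p$ with $E_{p+1}(t+1)=-E_{p+1}(t)$. By induction, between consecutive points of $\mathbb Z+(k+p-1)/2$, the function $E_p$ has constant sign and is symmetric about the midpoint. Hence $E_k$ is monotone between consecutive integers, and $E_k(0)$ is a global extremum. The function $M:=|E_k-E_k(0)|$ is therefore nonnegative, vanishes on $2\mathbb Z$, and satisfies
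$$(-1)^kM^{(k)}=\sum_j s_j\delta_{\xi_j}$$
with alternating signs $s_j=\pm1$. After changing the sign of all the $e_j$ if necessary, we have $s_je_j(\xi_j)\le-h$.

We work on $[0,N]$, which is equivalent to $[0,1]$ by scaling. On this interval,
$$e_j(t)=\pi_j(t)+\sum_{0<2i<N}\big[\alpha_{ij}(t-2i)_+^{k-1}+\beta_{ij}(t-2i)_+^{k-2}\big],$$
where $\deg\pi_j<k$. For $\xi_j\in[0,N]$ and large $W$, define
$$f_j(t):=\pi_j(t)+\sum_{0<2i<N}(W+\alpha_{ij})\Big(t-2i+\frac{\beta_{ij}}{(k-1)W}\Big)_+^{k-1}.$$
These functions are continuous and $k$-monotone. Put $B(t):=\sum_{0<2i<N}(t-2i)_+^{k-1}$. Since $k\ge3$, we have $f_j-WB\to e_j$ uniformly as $W\to\infty$. Thus $\mathcal A:=\{f_j\}$ has diameter at most $D+o(1)$.

Choose a smooth $\chi\ge0$ that is supported in $(0,N)$, equals $1$ on $[1,N-1]$, and has derivatives bounded independently of $N$. Consider the signed measure $\mu:=(-1)^k(\chi M)^{(k)}$. For a polynomial $F$ we have $\int F\,d\mu=\int\chi MF^{(k)}$. Bernstein approximation then gives $\int F\,d\mu\ge0$ for all $F\in\mathcal S_k([0,N])$. Moreover,
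$$\int B\,d\mu=(k-1)!\sum_{0<2i<N}(\chi M)(2i)=0 .$$
On $(1,N-1)$ the measure $\mu$ equals $\sum s_j\delta_{\xi_j}$ and has at least $N-3$ atoms. The rest of $\mu$ has total variation bounded independently of $N$.

Suppose that $F\in\mathcal S_k([0,N])$ is within $R<h$ of every $f_j$, and put $v:=F-WB$. Then $s_jv(\xi_j)\le R-h+o(1)$ and $\|v\|\le h+\sup_j\|e_j\|+o(1)$. Therefore
$$0\le\int v\,d\mu\le(N-3)(R-h)+C_1+o(1),$$
where $C_1$ does not depend on $N$ or $W$. It follows that $\operatorname{rad}(\mathcal A)\ge h-C_1/(N-3)-o(1)$. Let $W\to\infty$ and then $N\to\infty$. $\square$

For $k\ge5$ we obtain the $e_j$ by superposing exponential splines, in the manner of [14]. Put $\zeta_k:=\sum_{l\ge2}l^{1-k}$ and $\omega:=\pi(t-k/2)$.

**Lemma III.2.** *Let $k\ge5$, and let $a$ be a nonincreasing probability density on $[0,1]$ with $a_0:=a(0)<\infty$. Put $Z(y):=\int_0^1a(v)e^{\mathrm i\pi vy}dv$. There are $e_j\in\mathcal X_k$ such that, with $y=t-\xi_j$,*
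$$e_j(t)=\operatorname{Re}\big[e^{-\mathrm i\omega}Z(y)\big]+w(y)\sin\omega+\Delta_j(t).\tag{4}$$
*Here $w$ is odd, and*
$$0\le w(y)\le a_0\min\Big\{\frac{2.6\,y}{k^2},\frac{1.86}{k}\Big\}\quad(y\ge0),$$
$$\|\Delta_j\|\le\frac{4.23\,a_0\zeta_k}{k},\qquad|\Delta_j(\xi_j)|\le\frac{2a_0\zeta_k}{k}.$$

*Proof.* For $v\in(0,1)$ and $\omega_l:=\pi lt-k\pi/2$, set
$$\Phi_{v,j}(t):=\sum_{l\in\mathbb Z}l\Big(\frac{1-v}{l-v}\Big)^k\cos(\omega_l-\pi vy).$$
The series converges uniformly. Its $k$th distributional derivative is
$$(\pi(1-v))^k\operatorname{Re}\Big[e^{-\mathrm i\pi vy}\sum_{l\in\mathbb Z}le^{\mathrm i\pi lt}\Big].$$
By Poisson summation, this is a combination of the $\delta_{2i}$ and $\delta'_{2i}$. Hence $\Phi_{v,j}\in\mathcal X_k$.

Put $\alpha_l:=\big(\frac{1-v}{l-v}\big)^k$ and $\beta_l:=\big(\frac{1-v}{l+v}\big)^k$. Pairing $l$ with $-l$ gives
$$\Phi_{v,j}=\sum_{l\ge1}l\big[(\alpha_l-\beta_l)\cos\omega_l\cos\pi vy+(\alpha_l+\beta_l)\sin\omega_l\sin\pi vy\big].$$
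Define
$$e_j:=\int_0^1\frac{a(v)}{1-\beta_1}\,\Phi_{v,j}\,dv .$$
We have $\beta_1\le e^{-2kv}$ and $\beta_l/\alpha_l\ge\beta_1$. The integrand is therefore bounded for $t$ in any compact set, and $e_j\in\mathcal X_k$. Since $\alpha_1=1$, the term $l=1$ gives the first two terms of (4), with
$$w(y)=\int_0^1a(v)\frac{2\beta_1}{1-\beta_1}\sin\pi vy\,dv .$$

We use the following estimate. If $\varphi$ is nonincreasing and $0\le\varphi(v)\le C_2/v$, then
$$0\le\int_0^1\varphi(v)\sin\pi vy\,dv\le C_2\int_0^\pi\frac{\sin s}{s}ds\le1.86\,C_2\qquad(y>0).\tag{5}$$
Indeed, the successive arches of the sine contribute an alternating series with decreasing terms.

The function $2\beta_1/(1-\beta_1)$ is decreasing and is at most $2/(e^{2kv}-1)\le1/(kv)$. So (5) gives $0\le w(y)\le1.86a_0/k$. Also,
$$w(y)\le a_0\pi y\int_0^\infty\frac{2v\,dv}{e^{2kv}-1}=\frac{a_0\pi^3y}{12k^2}\le\frac{2.6\,a_0y}{k^2}.$$

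Now let $l\ge2$. Then $\beta_l\le\alpha_l\le l^{-k}(1-v/2)^k\le l^{-k}e^{-kv/2}$. Since $(\alpha_l-\beta_l)/(1-\beta_1)\le\alpha_l$, the coefficient of $\cos\omega_l$ in $e_j$ has modulus at most $2a_0l^{1-k}/k$. The function $(\alpha_l+\beta_l)/(1-\beta_1)$ is decreasing in $v$ and is at most
$$2l^{-k}e^{-kv/2}\Big(1+\frac1{2kv}\Big)\le\frac{2l^{-k}}{kv}.$$
By (5), the coefficient of $\sin\omega_l$ has modulus at most $3.72a_0l^{1-k}/k$, and it vanishes at $y=0$. Sum over $l\ge2$ and use $2^2+3.72^2<4.23^2$. $\square$

**Lemma III.3.** *We have $J_3\ge5/4$ and $J_4\ge486/343>1.41$. For $k\ge5$ we have $J_k\ge1.27$ and $J_k\ge2-C/k^2$, with an absolute constant $C$.*

*Proof.* In each case we apply Lemma III.1. A *piece* is an interval $[2i,2i+2]$.

*Case 1: $k=3$.* Parametrize each piece by $x\in[-1,1]$. The nodes lie at $x=\frac12$ for even $j$ and at $x=-\frac12$ for odd $j$. Define
$$e_j:=\begin{cases}-x^2&\text{on the pieces to the left of the one containing }\xi_j,\\ x+(-1)^j(1-x^2)&\text{on the piece containing }\xi_j,\\ x^2&\text{on the pieces to its right.}\end{cases}$$
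Then $e_j$ is continuous and $(-1)^je_j(\xi_j)=5/4$. Up to sign, the differences of the four quadratics that occur are $2x^2$, $2(1-x^2)$, $1\pm x$ and $2x^2\pm x-1$. All have modulus at most $2$ on $[-1,1]$. Thus $h=5/4$ and $D=2$.

*Case 2: $k=4$.* Parametrize each piece by $x\in[0,1]$, and put
$$P:=(1-x)(1-2x)(1+3x),\qquad P^*(x):=P(1-x),$$
$$V:=-4x(1-x),\qquad Q:=4x(1-x)(1-2x).$$
For even $j$, the node $\xi_j$ is a knot. Let $e_j$ be $P^*$ on the piece ending at $\xi_j$ and $P$ on the piece starting there. For odd $j$, let $e_j$ be $V$ on the piece centered at $\xi_j$. In both cases, continue by $-Q$ on all pieces to the left and by $Q$ on all pieces to the right. Then $e_j\in C^1$ and $h=1$.

Up to sign and the reflection $x\mapsto1-x$, the differences are $2Q$ and
$$P-V=(1-x)^2(1+6x),\qquad P-P^*=(1-2x)(1+6x-6x^2),$$
$$P-Q=(1-x)^2(1-2x),\qquad P+Q=(1-x)(1-2x)(1+7x),$$
$$Q-V=8x(1-x)^2 .$$
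The maximum of $P-V$ is $343/243$, attained at $x=2/9$. The others have modulus below $1.3$. Thus $D=343/243$.

*Case 3: $k\ge5$, the bound $1.27$.* Take $a\equiv1$ in Lemma III.2. Since $\zeta_k\le\zeta_5<0.0824$, we have $\|\Delta_j\|\le0.07$ and may take $h=0.967$. Off the nodes, (4) reads
$$e_j(t)=H(t-\xi_j)\sin\omega+\Delta_j(t),\qquad H(y):=\frac1{\pi y}+w(y).$$
The function $H$ is odd. For $y>0$ we have $0<H(y)\le1/(\pi y)+\min\{0.104y,\,0.372\}$. In particular, $H(y)\le0.47$ for $y\ge1$.

Let $x\in(0,\frac12]$ be the distance from $t$ to the nearest node, so that $|\sin\omega|=\sin\pi x\le4x(1-x)$. The sign of $H(t-\xi_j)$ depends only on which side of $t$ the node lies. Hence
$$|e_i(t)-e_j(t)|\le4x(1-x)\Big[\frac1{\pi x}+0.104x+\max\Big\{\frac1{\pi(1-x)}+0.104(1-x),\ 0.47\Big\}\Big]+0.14 .$$
With the first entry of the maximum, the product is at most $4/\pi+0.104$. With the second, it is at most $\frac4\pi(1-x)+2.088\,x(1-x)\le4/\pi+0.08$. So we may take $D=1.52$, and $2h/D>1.27$.

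*Case 4: $k\ge5$, the bound $2-C/k^2$.* We claim that there is a density $a$ as in Lemma III.2, independent of $k$, with
$$\operatorname{Re}Z-|Z|^2\ge(\operatorname{Im}Z)^2/288\qquad\text{on }\mathbb R.\tag{6}$$

For a function $d$ on $[0,\infty)$, write $\hat d(y):=\int_0^\infty d(v)e^{\mathrm ivy}dv$. Put $\lambda(y):=|y|/(1+y^2)$. The density $a_\infty(v):=\frac12(e^{-v}+2e^{-2v})$ has $\hat a_\infty=\frac12(Z_1+Z_2)$, where $Z_p:=p/(p-\mathrm iy)$ lies on the circle $|z-\frac12|=\frac12$. By the parallelogram law,
$$\operatorname{Re}\hat a_\infty-|\hat a_\infty|^2=\frac{|Z_1-Z_2|^2}4=\frac{y^2}{4(1+y^2)(4+y^2)}\ge\frac{\lambda^2}{16}.$$
Also $|\operatorname{Im}\hat a_\infty|\le2\lambda$.

Let $\chi\ge0$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Let $a_T$ be the probability density proportional to $a_\infty(v)\chi(v/T)$, and put $d:=a_T-a_\infty$. Then $\int d=0$, and $d(0)$, $d'(0)$, $\int|d''|$ and $\int(1+v^2)|d|$ all tend to zero as $T\to\infty$. Taylor expansion for $|y|\le1$, and two integrations by parts for $|y|\ge1$, give
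$$|\operatorname{Re}\hat d|\le o(1)\lambda^2,\qquad|\operatorname{Im}\hat d|\le o(1)\lambda,$$
uniformly in $y$. So for a large fixed $T$ we have $\operatorname{Re}\hat a_T-|\hat a_T|^2\ge\lambda^2/32$ and $|\operatorname{Im}\hat a_T|\le3\lambda$. The density $a(v):=Ta_T(Tv)$ then satisfies (6).

For this density, (4) becomes
$$e_j-\tfrac12\cos\omega=\operatorname{Re}\big[e^{-\mathrm i\omega}(Z-\tfrac12+\mathrm iw)\big]+\Delta_j .$$
By (6),
$$|Z-\tfrac12+\mathrm iw|^2\le\tfrac14-\frac{(\operatorname{Im}Z)^2}{288}+2w\operatorname{Im}Z+w^2\le\tfrac14+289w^2 .$$
Since $\|w\|=O(1/k)$ and $\zeta_k=O(2^{-k})$, every $e_j$ is within $\frac12+O(k^{-2})$ of $\frac12\cos\omega$. Thus $D=1+O(k^{-2})$ and $h=1-O(2^{-k})$. This proves the bound for large $k$, and enlarging $C$ covers the remaining $k$. $\square$

### B. Construction of the Hypotheses

From here on, $k\ge1$ is arbitrary.

**Lemma III.4.** *For every $c\in(0,J_k)$ there are $u_1,\dots,u_m$ and $A$ satisfying (C1)–(C3).*

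*Proof.* By scaling and Bernstein approximation, there are polynomials $p_1,\dots,p_m$ that are $k$-monotone on $I:=[\frac13,\frac23]$ and have diameter less than $2$ and radius greater than $c$ on $I$. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $I$. Take its support in $(0,1)$ and so close to $I$ that $|p_i-p_j|\le2$ on it. Let $B\in C^{k-1}(\mathbb R)$ be the piecewise polynomial that vanishes on $I$ and has $B^{(k)}=\mathbf 1_{[0,1]\setminus I}$. For large $W$, the functions $u_i:=\chi p_i+WB$ satisfy (C1) and (C2). They satisfy (C3) because $u_i=p_i$ on $I$. $\square$

We place $N_n:=\lfloor K_n^\gamma\rfloor$ scaled copies of these functions, with the spacing used in [11]. For $j\in[0:N_n-1]$, let $I_j:=[j/N_n,\ j/N_n+1/K_n]$. These intervals lie in $[0,1]$ and have disjoint interiors. Fix $\tau>0$ with
$$3A\tau\le L,\qquad\frac{4\tau^2}{\sigma^2}<\frac{\gamma}{2r+1}.\tag{7}$$
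For $\theta=(\theta_j)\in[1:m]^{N_n}$, define
$$f_\theta(x):=\tau\psi_n\sum_{j=0}^{N_n-1}u_{\theta_j}\big(K_n(x-j/N_n)\big),\qquad x\in[0,1],$$
and let $\mathcal F_n$ be the set of all $f_\theta$.

**Lemma III.5.** *The family $\mathcal F_n$ lies in $\mathcal S_{k,H}(r,L)$ and has diameter at most $2\tau\psi_n$. For each $F\in\mathcal S_k$ and each $j$, there is an index $i_j(F)$ such that $\|F-f_\theta\|>c\tau\psi_n$ whenever $\theta_j=i_j(F)$.*

*Proof.* By (C1), $0\le f_\theta^{(k)}\le A\tau K_n^{1-\gamma}$ a.e., and $f^{(k)}_\theta=0$ outside $\bigcup I_j$. Consider the increment of $f_\theta^{(k-1)}$ over an interval of length $d$. If $d\le1/K_n$, it is at most $A\tau K_n^{1-\gamma}d\le A\tau d^\gamma$. Otherwise the interval meets at most $N_nd+2$ of the $I_j$, and the increment is at most $(N_nd+2)A\tau K_n^{-\gamma}\le3A\tau d^\gamma$. So $f_\theta\in\mathcal S_{k,H}(r,L)$ by (7).

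The bound on the diameter follows from (C2). On $I_j$, the terms of $f_\theta$ other than the $j$th add up to a polynomial of degree less than $k$ that does not depend on $\theta$. Subtract this polynomial from $F$, rescale, and apply (C3). $\square$

## IV. PROOF OF THE MAIN RESULTS

The remaining ingredient is the upper bound for $k=3$. Its proof uses the classical description of the dual cone of $\mathcal S_k$ [9, Ch. XI]. The extreme rays that matter have a rigid structure, which reduces the problem to quadratic interpolation.

**Lemma IV.1.** *Let $g$ be bounded on an interval $I$. There is an $F\in\mathcal S_3(I)$ with $\|F-f\|\le\frac54\|g-f\|$ for all $f\in\mathcal S_3(I)$. If $g$ is nondecreasing with values in $[0,1]$, then $F$ can be taken with values in $[0,1]$.*

*Proof.* Define the bounded functions
$$u(x):=\inf_{f\in\mathcal S_3(I)}\big\{f(x)+\tfrac54\|g-f\|\big\},\qquad\ell(x):=\sup_{f\in\mathcal S_3(I)}\big\{f(x)-\tfrac54\|g-f\|\big\}.$$
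For the second assertion, replace $u$ by $\min(u,1)$ and $\ell$ by $\max(\ell,0)$. In either case $\ell\le g\le u$, and we need a 3-monotone $F$ with $\ell\le F\le u$.

*(1) Reduction to an extreme ray.* Let $\mathcal C$ be the cone generated by all quadratic polynomials and the functions $(x-t)_+^2$, $t\in\mathbb R$. Its members have nonnegative third divided differences. It suffices to show that, for each finite $X\subset I$, the box $\prod_{x\in X}[\ell(x),u(x)]$ meets the closure of $\mathcal C|_X$. Indeed, a pointwise limit along a subnet, as $X$ increases and the tolerance tends to zero, then gives $F$.

Suppose this fails for some $X$. By strict separation, there is a $\mu\in\mathbb R^X$ such that $\mu(\phi):=\sum\mu_x\phi(x)\ge0$ for all $\phi\in\mathcal C$, and
$$p(\mu):=\sum_{\mu_x>0}\mu_xu(x)+\sum_{\mu_x<0}\mu_x\ell(x)<0 .$$
Fix a closed orthant containing $\mu$. The vectors in this orthant that are nonnegative on $\mathcal C$ form a closed pointed convex cone $\mathcal K$, and $p$ is linear on $\mathcal K$. We may therefore assume that $\mu$ spans an extreme ray of $\mathcal K$.

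*(2) Structure of $\mu$.* For $\nu\in\mathbb R^X$, put $M_\nu(t):=\sum\nu_x(x-t)_+^2$. The vector $\nu$ is nonnegative on $\mathcal C$ exactly when it annihilates quadratics and $M_\nu\ge0$. Thus $M:=M_\mu$ is a nonnegative $C^1$ quadratic spline that vanishes outside the convex hull $[\alpha,\beta]$ of $\operatorname{supp}\mu$.

The spline $M$ does not vanish on any open subinterval of $[\alpha,\beta]$. Otherwise the parts of $\mu$ on the two sides of that subinterval would be nonproportional members of $\mathcal K$. So $M$ has finitely many zeros
$$\alpha=t_0<t_1<\dots<t_{q+1}=\beta$$
in $[\alpha,\beta]$. At each of them $M'(t_j)=0$. On each side of $t_j$ within $[\alpha,\beta]$, $M$ is locally a positive multiple of $(t-t_j)^2$.

Suppose that $\nu$ is supported in $\operatorname{supp}\mu$, annihilates quadratics, and has $M_\nu(t_j)=M_\nu'(t_j)=0$ for $j\in[1:q]$. Then $|M_\nu|$ is at most a constant times $M$, so $\mu\pm\varepsilon\nu\in\mathcal K$ for small $\varepsilon$. By extremality, $\nu$ is a multiple of $\mu$. We imposed $2q+3$ linear conditions on $\nu$, so $\mu$ has at most $2q+4$ atoms.

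On the other hand, $M''(t)=2\sum_{x>t}\mu_x$ is positive near both ends of each interval $(t_j,t_{j+1})$ and has integral zero over it. Each of these $q+1$ open intervals therefore contains at least two atoms. Together with $\alpha$ and $\beta$, this accounts for $2q+4$ atoms. Hence the atoms are exactly $\alpha$, $\beta$, and two points $a_j<a_j'$ in each $(t_j,t_{j+1})$. The successive signs of $M''$ on that interval are $+,-,+$, so
$$\mu_{a_j}>0>\mu_{a_j'} .$$

*(3) Interpolation.* Let $z_j$ be the point of $[a_j,a_j']$ nearest to the midpoint of $[t_j,t_{j+1}]$. Let $s$ be the continuous function that is quadratic on each $[t_j,t_{j+1}]$ and agrees with $g$ at $t_j$, $z_j$ and $t_{j+1}$. It is a linear combination of a quadratic and the functions $(x-t_j)_+$ and $(x-t_j)_+^2$, $j\in[1:q]$. Since $M(t_j)=M'(t_j)=0$, we have $\mu(s)=0$. We claim that
$$s(a_j)\le u(a_j),\qquad s(a_j')\ge\ell(a_j').\tag{8}$$
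Because $s=g$ at $\alpha$ and $\beta$, (8) gives $p(\mu)\ge\mu(s)=0$, which is the desired contradiction.

To prove (8), rescale $[t_j,t_{j+1}]$ to $[-1,1]$ and drop the index $j$. If $a=z$, then $s(a)=g(a)\le u(a)$. Otherwise $-1<a<z\le0$, by the choice of $z$. Let $\Pi$ denote quadratic interpolation at $-1,z,1$. For $f\in\mathcal S_3(I)$,
$$f(a)-\Pi f(a)=(a+1)(a-z)(a-1)\,[-1,a,z,1]f\ge0 .$$
The Lagrange weights at $a$ sum to one, and only the weight of the point $1$ is negative. Their absolute values therefore sum to
$$1+\frac{(a+1)(z-a)}{1-z}\le1+\frac{(1+z)^2}{4(1-z)}\le\frac54 .$$
It follows that
$$s(a)=\Pi f(a)+\Pi(g-f)(a)\le f(a)+\tfrac54\|g-f\| .$$
If $g$ is nondecreasing with values in $[0,1]$, the signs of the weights also give $s(a)\le g(z)\le1$. This proves the first inequality in (8). The second follows from the reflection $\phi(x)\mapsto1-\phi(-x)$, which preserves monotonicity and 3-monotonicity. $\square$

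*Proof of Theorem II.1.* For $k\le2$, let $F$ be the greatest $k$-monotone minorant of $g$. If $f\in\mathcal S_k$ and $\eta=\|g-f\|$, then $f-\eta\le F\le g\le f+\eta$. So $c_k=1$. For every $k$, a nearest point $F$ to $g$ in $\mathcal S_k$ exists by compactness and satisfies (2) with $c=2$. Lemma IV.1 gives $c_3\le5/4$. The lower bounds are those of Lemma III.3. $\square$

*Proof of Theorem II.2.* (i) Let $\tilde f$ be any estimator and let $\varepsilon>0$. Round $\tilde f$ to the first point within $\varepsilon$ of it in a dense sequence in its range. For each point $g$ of that sequence, fix an $F$ as in (2). This defines a constrained estimator $\hat f$ with
$$\|\hat f-f\|\le c_k\big(\|\tilde f-f\|+\varepsilon\big)\qquad\text{for all }f\in\mathcal S_k.\tag{9}$$
Take expectations and let $\varepsilon\to0$.

(ii) Take $\mathcal F_n$ from Section III-B. Its midrange, used as a constant estimator, shows that $R_n(\mathcal F_n)\le\tau\psi_n$.

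For the lower bound, let $\theta$ be uniformly distributed. The observations in the interior of $I_j$ depend on $\theta$ only through $\theta_j$. Denote their density by $p_{j,i}$ when $\theta_j=i$. The law of the other observations does not depend on $\theta$. Hence the $\theta_j$ are independent given the data, and the variables
$$\pi_j:=\min_i\mathbb P(\theta_j=i\mid y)$$
are independent, with $\mathbb E\pi_j=m^{-1}\int\min_ip_{j,i}$. By Lemma III.5, every constrained estimator satisfies
$$\mathbb P\big(\|\hat f-f_\theta\|\le c\tau\psi_n\big)\le\mathbb E\prod_j(1-\pi_j)\le\exp\Big(-\sum_j\mathbb E\pi_j\Big).\tag{10}$$

Let $\sigma v_i$ be the difference between the mean vectors of $p_{j,i}$ and $p_{j,1}$. For large $n$, its Euclidean norm satisfies
$$|v_i|^2\le\Big(\frac n{K_n}+1\Big)\frac{4\tau^2\psi_n^2}{\sigma^2}\le\frac{8\tau^2\log n}{\sigma^2}=:d_n^2 .$$
With $\epsilon$ a standard normal vector, Jensen's inequality gives
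$$\int\min_ip_{j,i}=\mathbb E\min_ie^{\langle v_i,\epsilon\rangle-|v_i|^2/2}\ge e^{-d_n^2/2-md_n}=n^{-4\tau^2/\sigma^2-o(1)} .$$
Since $N_n=n^{\gamma/(2r+1)-o(1)}$, (7) shows that the right side of (10) tends to zero. Thus $R_n^c(\mathcal F_n)\ge(c-o(1))\tau\psi_n$. $\square$

*Proof of Theorem II.3.* *(1) Upper bounds.* Fix an integer $q$. Divide $[0,1]$ into $K_n$ equal cells, and each cell into $q$ equal subcells. On each cell, let $P$ be the least squares polynomial of degree less than $k$. For $x$ in a subcell $I$, define
$$\tilde f(x):=P(x)+\operatorname*{mean}_{x_i\in I}\big(y_i-P(x_i)\big).$$
This estimator is linear, and on each cell it reproduces polynomials of degree less than $k$.

For such polynomials and large $n$, the sup-norm on a cell is at most a constant times the root mean square over its design points. By Markov's inequality for polynomials, the oscillation of $P$ on a subcell is then at most $C_3\max_i|y_i|/q$, where $C_3$ depends only on $k$. Hence the map $y\mapsto\tilde f$ has norm at most $1+C_3/q$ from $\ell_\infty$ to the sup-norm.

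We bound the three contributions to $\tilde f-f$.

- The errors $b$ contribute at most $(1+C_3/q)\max_i|b_i|$.
- By Taylor expansion on each cell, $f$ contributes $O(K_n^{-r})$.
- The noise enters through the $(k+q)K_n$ subcell means and coefficients of $P$ in empirically orthonormal bases. These are centered Gaussian variables of variance $O(K_n/n)$. Their expected contribution is $O(\sqrt{K_n\log n/n})=O(\psi_n)$.

So $\tilde f$ attains $C=1+C_3/q$ in (3). By (9) with $\varepsilon=\psi_n$, a constrained estimator attains $c_k(1+C_3/q)$. Let $q\to\infty$.

*(2) Lower bounds.* The pairs $f\equiv\pm1$, $b\equiv\mp1$ give the same law of the data, so $C\ge1$ for every estimator. This settles the case $c_k=1$. Now suppose that $1\le c<c'<c_k$, so that $k\ge3$.

Choose $g_0$ for which (2) fails with the constant $c'$. Then $g_0\notin\mathcal S_k$. Put $f_1:=0$. By compactness, there are $f_2,\dots,f_m\in\mathcal S_k$ and points $z_2,\dots,z_m$ such that, with $\rho_i:=\|f_i-g_0\|>0$, no $F\in\mathcal S_k$ satisfies both
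$$\|F\|\le c'\rho_1\qquad\text{and}\qquad|F(z_i)-f_i(z_i)|\le c'\rho_i\ \text{ for all }i\in[2:m].$$
Put $p_i:=\mathfrak B_Nf_i$ and $g:=\mathfrak B_Ng_0$, with $N$ so large that $|p_i(z_i)-f_i(z_i)|\le(c'-c)\rho_i$ for all $i\ge2$. Then
$$\|p_i-g\|\le\rho_i\ \text{ for all }i,\qquad\text{and every }F\in\mathcal S_k\text{ has }\|F-p_i\|>c\rho_i\text{ for some }i.\tag{11}$$
The $p_i$ are $k$-monotone polynomials. After multiplying the $p_i$, $g$ and the $\rho_i$ by a small constant, we may assume that $p_i\in\mathcal S_{k,H}(r,L)$.

Take $f=p_i$ and $b_l=(g-p_i)(x_l)$. The law of the data is then the same for every $i$. Suppose that a constrained estimator satisfies (3) with remainder $o(1)$. Its pointwise mean $F_n$ under this law belongs to $\mathcal S_k$, and
$$\|F_n-p_i\|\le\mathbb E\|\hat f_n-p_i\|\le C\rho_i+o(1)\qquad\text{for all }i.$$
By (11), $C\ge c$. Let $c\uparrow c_k$. $\square$

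## V. IMPLICATIONS AND EXTENSIONS

The shape-enforcing operators of [4] map bounded functions into a cone and fix the members of that cone. For monotonicity and convexity, [4] gives such operators that do not increase sup-norm distances. The definition of $c_k$ and Theorem II.1 show that this is impossible at any higher order.

**Corollary V.1.** *For $k\ge3$, every map from the bounded functions on $[0,1]$ to $\mathcal S_k$ that fixes each member of $\mathcal S_k$ has sup-norm Lipschitz constant at least $c_k\ge5/4$.*

We next drop the assumption that the regression function is $k$-monotone. In the empirical $L_2$-norm, monotone and convex regression admit oracle inequalities with leading constant one [1], [2]. In the sup-norm, the leading constant is larger, and for $k\ge3$ it depends on whether the estimator is constrained. A gap of this kind, $2$ against $3$, is known for selecting a density from a finite class in total variation [3].

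**Corollary V.2.** *Consider (1) with $b=0$, and the inequality*
$$\mathbb E\|\hat f_n-f\|\le C\inf_{f^*\in\mathcal S_{k,H}(r,L)}\|f-f^*\|+O(\psi_n),$$
*required to hold uniformly over all bounded $f$. The infimum of the attainable $C$ is $2$ for arbitrary estimators and $1+c_k$ for constrained ones. The latter equals $9/4$ for $k=3$ and tends to $3$ as $k\to\infty$.*

*Proof.* For the upper bounds, apply Theorem II.3 to $f^*$ with $b_i=(f-f^*)(x_i)$, and use the triangle inequality.

For the lower bound $2$, take the two functions that vanish except at one non-design point, where they equal $\pm2$. They give the same data, and each is within $1$ of a constant.

For constrained estimators with $c_k>1$, use the notation of (11), and let $F_n$ be the mean of $\hat f_n$ when $f=g$. Apply (11) to $F_n$ with its endpoint values replaced by one-sided limits, which is again in $\mathcal S_k$. This gives an $i$ and a non-design point $z$ with $|F_n(z)-p_i(z)|>c\rho_i$. Let $f$ agree with $g$ except at $z$, where $f(z)=p_i(z)\pm\rho_i$ lies on the side away from $F_n(z)$. The law of the data is unchanged and $\|f-p_i\|\le\rho_i$, while $\mathbb E\|\hat f_n-f\|>(1+c)\rho_i$. Hence $C\ge1+c$. $\square$

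Finally, let $\mathcal D$ be the set of distribution functions on $[0,\infty)$ having a density that is convex on $(0,\infty)$. Let $\mathbb G_n$ be the empirical distribution function of $n$ positive numbers. *Marshall's inequality* with constant $C$ for an estimator $\hat G_n\in\mathcal D$ is the statement
$$\|\hat G_n-G\|\le C\,\|\mathbb G_n-G\|\qquad\text{for every sample and every }G\in\mathcal D.\tag{12}$$
Theorem 1 of [6] gives $C=2$ for the least squares estimator of [8].

**Corollary V.3.** *For every $\varepsilon>0$ and every $n$, some estimator $\hat G_n\in\mathcal D$ satisfies (12) with $C=5/4+\varepsilon$. If $C<5/4$, then for all large $n$ no estimator with values in $\mathcal D$ satisfies (12).*

*Proof.* Each $G\in\mathcal D$ is continuous, concave and 3-monotone. In particular, $\|\mathbb G_n-G\|\ge1/(2n)$. Put $\eta:=\varepsilon/(5n)$, round each observation up to an integer power of $1+\eta$, and let $g$ be the resulting empirical distribution function. By concavity, $\|g-G\|\le\|\mathbb G_n-G\|+\eta$. There are only countably many possible $g$, so the choices below are measurable.

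Apply Lemma IV.1 on $[0,\infty)$ to obtain $F$ with values in $[0,1]$. On $(0,\infty)$, the derivative $F'$ is convex and has bounded integrals. It therefore tends to zero at infinity and is nonnegative. For $\lambda>0$, define $\hat G_n(0):=0$ and
$$\hat G_n(x):=F(x)-F(0+)e^{-x/\lambda}+\big(1-F(\infty)\big)\big(1-e^{-\lambda x}\big),\qquad x>0 .$$
Then $\hat G_n\in\mathcal D$. For small $\lambda$ and $x>0$, we have:

- $g=0\le\hat G_n\le F+\eta$ to the left of the rounded sample;
- $|\hat G_n-F|\le\eta$ between its smallest and largest points;
- $F-\eta\le\hat G_n\le1=g$ to its right.

Hence $|\hat G_n-G|\le\max\{|F-G|,|g-G|\}+\eta$, and
$$\|\hat G_n-G\|\le\tfrac54\|\mathbb G_n-G\|+\tfrac94\eta\le\big(\tfrac54+\varepsilon\big)\|\mathbb G_n-G\| .$$

For the converse, let $0<C<c<5/4$, and take $u_1,\dots,u_m$ from Lemma III.4 with $k=3$. They agree on $[1,\infty)$ with a single quadratic $Q$. Each $(u_i-Q)'$ is convex and vanishes on $[1,\infty)$, so it is nonnegative. The functions $u_i-Q$ share a value $-\kappa\le0$ at the origin. By (C3) they are not all zero on $[0,1]$, so $\kappa>0$. Thus
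$$G_i:=1+(u_i-Q)/\kappa\in\mathcal D .$$
By (C2), their midrange is a continuous distribution function within $1/\kappa$ of each $G_i$. A sample of its quantiles has $\|\mathbb G_n-G_i\|\le1/\kappa+1/n$ for all $i$. By (C3), every $\hat G_n\in\mathcal D$ has $\|\hat G_n-G_i\|>c/\kappa$ for some $i$. This contradicts (12) for large $n$. $\square$

## VI. CONCLUSION

Restricting the infimum in the minimax bound of [11] to $k$-monotone estimators changes nothing for $k\le2$. For $k=3$ it can raise the sup-norm risk by a factor of at most $5/4$, and this factor is approached on subfamilies of the Hölder class. As $k\to\infty$, the elementary factor $2$ becomes sharp. The constant $c_k$ also determines, for every $k$, the unavoidable amplification of systematic errors on the whole class. The exact values of $J_k$ and $c_k$ for $k\ge4$ remain open, including whether they are strictly less than $2$. The estimators with factor $5/4$ come from an existence argument, and an efficient construction would be of interest.
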